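# THE PRICE OF LARGE POOLS AND WEAK REPORTS: UNIFORM MINIMAX RATES FOR CATE LEARNING WITH HIDDEN ASSIGNMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

What can pooled treatment reports reveal about the conditional average treatment effect (CATE) when pools are large, treatment is rare, or reports are barely informative? We consider $G$ pools of $k$ individuals with observed covariates and outcomes. Each pool releases a noisy report of whether anyone in it was treated, and $m$ pools also release the true answer. The known minimax rate for this experiment requires fixed pool size, fixed overlap, fixed channel contrast, and Hölder smoothness $\beta\le1$. We determine the rate for every $\beta>0$, with constants that do not depend on the pool size, the overall treatment probability, or the contrast. The result assumes that treatment probabilities are comparable across covariates, and it excludes a range of nearly saturated pools. The bounds match at each such design whose covariate density is bounded below, and one estimator attains them without knowing the covariate law or the exact smoothness. The new law differs qualitatively from the fixed-size one. At treatment probability $1/k$, consistency requires $G\gg k$ pools for a known channel, but $G\gg k^2$ for an unknown channel without validation. Enlarging the pools can reduce the risk at a fixed number of individuals. Under weak contrast, discarding validated outcomes can cost a polynomial factor.

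## 1. Introduction

Suppose that a randomized experiment releases covariates and outcomes but withholds assignments. For each pool, the analyst receives only a noisy report of whether at least one member was treated. The error rates are unknown, and a random subset of the reports is checked. How does the attainable accuracy depend on the size of the pools, the rarity of treatment, and the quality of the reports?

Anonymous (2026) introduced this experiment and proved that the minimax integrated squared risk has order

$$G^{-\alpha}+\{G(1+m+G\sigma_0)\}^{-1/2},\qquad \alpha=\frac{2\beta}{2\beta+d}. \tag{1}$$

Here $d$ is the covariate dimension, $\beta\le1$, and $\sigma_0$ bounds the propensity variance from below. The constants in (1) depend on pool size, overlap, and channel contrast. That paper gives examples showing that none of these dependences can be ignored, and it leaves the corresponding rates undetermined. Its lower bound also uses a particular propensity function.

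We obtain a risk law in which all these quantities may vary together. Let $p$ be the order of the treatment probability and put $w=kp^2$. Proposition 1 gives the rate

$$(1+N_R+N_V)^{-\alpha}+\frac{1}{I+N_V+\sqrt{wN_RI}}.$$

The explicit quantities $N_R$ and $N_V$ are the effective sample sizes of the reports and the validated pools, and $I$ measures direct information about the channel.

The second term is the cost of learning the magnitude of the effect once its shape is known. Its denominator lists three ways to learn that magnitude: calibrating the channel, using validated outcomes, and combining calibration with interactions between members of one pool. With fixed inputs, the third term always has the largest order, which gives (1). In general, any of the three can dominate.

Section 3 states the law. Sections 4 and 5 derive its consequences for pool size and for validation. The appendix contains the proofs.

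## 2. Observation model and risk

We use the experiment of Anonymous (2026), with outcomes scaled so that $|Y(a)|\le1$. There are $G\ge1$ pools of $k\ge2$ individuals, and the individuals are iid. Covariates $X\in[0,1]^d$ have law $P_X$. Given $X$, the assignment $A$ is Bernoulli with known probability $e(X)$ and is independent of the potential outcomes. We observe $W=(X,Y)$, where $Y=Y(A)$.

A pool has true state $T=\max_iA_i$ and report $S$. Given $T$, the report is independent of everything else, with sensitivity $s$ and specificity $z$. The unknown channel satisfies

$$\kappa\le s,z\le1-\kappa,\qquad c:=s+z-1\ge\kappa,\qquad 0<\kappa<1/3.$$

The state $T$ is also observed on an independent, uniformly chosen set of $m\in\{0,\dots,G\}$ pools.

In place of fixed overlap we assume that, for a known $p\in(0,1)$ and a fixed $\Lambda\ge2$,

$$p\le e(x)\le\Lambda p,\qquad 1-e(x)\ge(1-p)/\Lambda\qquad\text{for all }x. \tag{2}$$

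The level $p$ may approach either zero or one.

The target is $\tau=\mu_1-\mu_0$, where $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$. Fix $\beta,L>0$ and put $\beta_0=\lceil\beta\rceil-1$. We assume that $\tau$ is $\beta_0$ times continuously differentiable and that its derivatives of order $\beta_0$ are $(\beta-\beta_0)$-Hölder with constant $L$. Nothing is assumed about the smoothness of $e$ or $\mu_0$.

Norms and inner products are those of $L^2(P_X)$. We call $(P_X,e)$ the *design* and define its minimax risk by

$$R^*(P_X,e)=\inf_{\hat\tau}\ \sup\ \mathbb E\|\hat\tau-\tau\|^2.$$

The supremum runs over admissible outcome laws and channels. Since the design is held fixed, lower bounds on $R^*$ apply even to estimators that know $P_X$.

Fix an integer $\bar\beta\ge\beta$. Unless further inputs are explicitly held fixed, constants $C$ and those implied by $\asymp$ depend only on $(d,\beta,\bar\beta,L,\Lambda)$. In particular, they do not depend on $G,m,k,p,\kappa$, or the design.

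## 3. The cost of large pools and weak reports

### 3.1 The uniform minimax risk law

Write

$$u=1-e,\qquad r=\mathbb E\,u(X),\qquad \rho=\mathbb E\,u(X)^2,\qquad w=kp^2,\qquad Q=\prod_{i=1}^ku(X_i).$$

Thus $Q$ is the probability of a negative pool given its covariates. Define

$$N_R=\kappa^2Gw\rho^k,\qquad N_V=\frac{mwr^k}{1-r^k},\qquad N=1+N_R+N_V,$$

$$I=(1-3\kappa)^{-2}+\kappa^2H,\qquad H=mr^k(1-r^k)+G(\rho^k-r^{2k}).$$

Equivalently, $H=m\operatorname{Var}T+G\operatorname{Var}Q$. Finally, let

$$\mathcal C=\frac1{I+N_V+\sqrt{wN_RI}},\qquad \mathcal R=N^{-\alpha}+\mathcal C.$$

**Proposition 1 (Uniform minimax risk).** *Assume the model of Section 2 and*

$$kp^2\le\Lambda N^\alpha. \tag{3}$$

*(a) An estimator that uses only the data and $(e,p,k,\kappa,d,\bar\beta)$ has risk at most $C\mathcal R$, for every $P_X$.*

*(b) For every design, $R^*(P_X,e)\ge\mathcal C/C$.*

*(c) If $P_X$ is at least $\Lambda^{-1}$ times Lebesgue measure on $[0,1]^d$, then*

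$$R^*(P_X,e)\asymp N^{-\alpha}+\frac1{I+N_V+\sqrt{wN_RI}}. \tag{4}$$

*Under the same condition, supplying the channel to the estimator gives minimax risk of order $N^{-\alpha}$.*

### 3.2 The fixed-input benchmark

Fix $k$ and $\kappa$, and suppose $e\in[\eta,1-\eta]$ for a fixed $\eta>0$. Then (2) and (3) hold with $p=\eta$ and any $\Lambda\ge\max(k,1/\eta)$. With $\sigma=\operatorname{Var}e(X)=\rho-r^2$, we have

$$N\asymp N_R\asymp G,\qquad N_V\asymp m,\qquad I\asymp1+m+G\sigma.$$

Hence (4) becomes

$$R^*(P_X,e)\asymp G^{-\alpha}+\{G(1+m+G\sigma)\}^{-1/2}.$$

The worst case over $\sigma\ge\sigma_0$ is (1). Even in this setting, Proposition 1 adds three conclusions. The rate holds for every $\beta>0$, it is attained adaptively in $\beta\le\bar\beta$, and the calibration cost is unavoidable for every propensity function.

### 3.3 Why large pools need a different estimator

The construction behind (1) uses one or two members of each pool, which loses only a constant when $k$ is fixed. A uniform bound requires averaging over many members. That average must also be centered accurately, because its mean can be much larger than its fluctuations.

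We subtract an estimate of $\mathbb E[S\mid X_1,\dots,X_k]=s-cQ$ from the report and weight the residual by $Q$. We then multiply by centered outcome averages from one or both halves of the pool. For any test function $f$, this gives estimates of

$$c\langle f,\tau\rangle\qquad\text{and}\qquad c\langle f,\tau\rangle^2.$$

Their mean squared errors are at most of order $\kappa^2\|f\|^2/N_R$ and $\kappa^2\|f\|^4/(wN_R)$. The rough baseline $\mu_0$ is never fitted.

The first moment determines the shape of the effect through a fit $F\approx c\tau$. It then remains to estimate the single number $\langle F,\tau\rangle$. Three rules do so, with additional errors of order $1/I$, $1/N_V$, and $(wN_RI)^{-1/2}$. A pilot sample selects among them.

### 3.4 The saturation condition

Condition (3) is automatic when $kp^2\le\Lambda$. This covers bounded pool sizes and the group-testing scaling $k\asymp1/p$.

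It also holds whenever $N\ge2$ and $N^\alpha\ge\log(2G)$. Indeed, if $w>\Lambda$, then $kp>2$ and

$$1\le N_R+N_V\le2Gkp\exp(-kp)\le2G\exp(-kp/2),$$

so $w\le kp\le2\log(2G)$. Thus (3) can fail only when the effective sample size is at most polylogarithmic in $G$.

Some restriction of this kind is necessary. Take $e\equiv1/2$ and $m=G=\lceil2^k/\sqrt k\,\rceil$, and let $k\to\infty$. Then $N_V\asymp\sqrt k$ and $\mathcal R\to0$. With probability tending to one, however, every pool is positive. The minimax risk is at least $1-G2^{1-k}\to1$ by Anonymous (2026, equation K.4).

## 4. How large can the pools be?

In this section and the next, $P_X$ is uniform. Table 1 evaluates (4) in four settings, none of which is covered by (1).

**Table 1.** Minimax orders for constant propensity. The contrast bound $\kappa$ is fixed in the first three rows. In rows two and three, $a$ is fixed and $G$ is large.

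| Setting | Minimax order |
|---|---|
| $e\equiv1/k$ | $(1+G/k)^{-\alpha}+\{1+m+\sqrt{G(1+m)}/k\}^{-1}$ |
| $e\equiv1/2$, $m=0$, $k\le a\log_2G$, $a<1/2$ | $(Gk4^{-k})^{-\alpha}+2^k/(k\sqrt G)$ |
| $e\equiv1/2$, $m=G$, $k\le a\log_2G$, $a<1$ | $(Gk2^{-k})^{-\alpha}$ |
| $k,p$ fixed, $G^{-1/2}\le\kappa\le1/4$ | $(\kappa^2G+m)^{-\alpha}+\{m+\kappa\sqrt{G(1+\kappa^2m)}\}^{-1}$ |

### 4.1 When is consistent estimation possible?

Consider the first row. With a known channel, the minimax risk vanishes exactly when $G/k\to\infty$. With an unknown channel, it vanishes exactly when

$$G/k\to\infty\qquad\text{and}\qquad m+G/k^2\to\infty.$$

For $\sqrt G\le k\ll G$ and $m=0$, channel uncertainty therefore destroys uniform consistency, whatever $d$ and $\beta$ are. In (1), it affects the rate only when $d=1$ and $\beta>1/2$.

For $G\ge k$, the known-channel rate is recovered if and only if

$$1+m\gtrsim\min\{(G/k)^\alpha,\ k(G/k)^{2\alpha-1}\}.$$

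### 4.2 When do larger pools help?

Hold the number of individuals $n=kG$ fixed. Take $e\equiv p\le1/2$, $m=0$, and fixed $\kappa$. For $2\le k\le p^{-2}$, the minimax risk has order

$$\{1+np^2(1-p)^{2k}\}^{-\alpha}+\{1+nkp^4(1-p)^{2k}\}^{-1/2}.$$

As $k$ increases to $1/p$, the first term keeps its order while the second decreases. There are fewer reports, but more pairs of individuals share a report. Within this range of pool sizes, $k\asymp1/p$ is therefore rate-optimal. For example, at $p=n^{-1/4}$, pairs have risk bounded away from zero, whereas pools of size $k\asymp n^{1/4}$ have risk of order $n^{-\alpha/2}+n^{-1/8}$.

## 5. When are validated outcomes needed?

With fixed inputs, Anonymous (2026) attains the optimal rate while discarding the outcomes of the validated pools used for calibration. To test this conclusion beyond fixed inputs, define the *outcome-free experiment*. It consists of $G$ unvalidated pools and $m$ further independent records $(X_1,\dots,X_k,T,S)$. It contains all the information retained by that reduction.

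**Proposition 2 (Outcome-free validation).** *Proposition 1 holds for the outcome-free experiment after $N_V$ is replaced by zero everywhere, including in $N$ and in (3). The quantity $I$ is unchanged.*

For example, fix $k$ and a constant propensity. Take $d=\beta=1$, $\kappa=G^{-1/4}$, and $m\asymp G^{1/3}$. The full experiment has minimax risk of order $G^{-1/3}$, while the outcome-free experiment has order $G^{-1/4}$. To reach $G^{-1/3}$, the latter needs $m\gtrsim G^{2/3}$.

The reason is visible in (4). A validated pool contributes order $\kappa^2$ to the relative precision of the channel contrast. Its outcomes contribute order one to the precision of the effect magnitude.

## 6. Related work

The closest work is Anonymous (2026). We take from it the observation model, the binary-outcome family used in the lower bounds, and the perturbation that preserves the product of contrast and effect. We also use its idea of pairing a linear with a quadratic moment along a pilot fit, and its inverse response for validated pools. The new ingredients are the weighted half-pool statistics, the rules for estimating the magnitude, and divergence bounds that are sharp in $k$, $p$, and $\kappa$ at an arbitrary design.

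Joint perturbation of a signal and an unknown operator appears in Johannes and Schwarz (2013). Abraham et al. (2023) learn a direction and then invert moments along it, obtaining sharp rates for hidden Markov models near nonidentifiability. Our estimator has a similar two-stage form. Residualization goes back to Robinson (1988), and centering bag averages reduces variance in learning from label proportions (Li et al., 2024; Busa-Fekete et al., 2025). Our adaptation step uses convex aggregation, a standard device (see Lecué, 2013).

In group testing, Delaigle and Hall (2012) distinguish moderate pooling from over-pooling when estimating a prevalence curve. Huang et al. (2021) design prevalence studies that combine imperfect and exact assays. Maung and Zheng (2026) estimate treatment effects when the outcomes are pooled. Kennedy et al. (2024) and Liu and Neykov (2026) give minimax CATE rates with observed assignments. These results concern different targets or observation laws.

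## 7. Discussion

Pool size, treatment probability, and channel contrast affect the shape and the magnitude of the effect in different ways. As a result, several conclusions drawn from fixed inputs change once these quantities vary.

Some restrictions remain. The propensity is known, and reporting errors are nondifferential. Condition (2) allows overlap to vanish, but only at a common rate across covariates. We do not determine the rate when (3) fails. The constants are not optimized, and we make no claim about numerical performance at small budgets.

## Appendix: Proofs of Propositions 1 and 2

P2–P3 prove the lower bounds. P4–P9 construct and analyze the estimator, and P10 treats the outcome-free experiment. We condition throughout on the validation indices, whose law involves no parameter.

### P1. Elementary bounds

By (2), $u\in[(1-p)/\Lambda,1-p]$ and $1-r\in[p,\Lambda p]$. The range of $u/r$ has length at most $\Lambda\min(\Lambda p,1-p)/(1-p)\le2\Lambda^2p$. Therefore

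$$u\asymp r,\quad u^2\asymp\rho,\quad \operatorname{Var}(u/r)+\operatorname{Var}(u^2/\rho)\le Cp^2,\quad 1-r^k\asymp\min(1,kp). \tag{A1}$$

Moreover, $\rho^k\le r^k\le\exp(-kp)$, $w\le kp$, and $w/(1-r^k)\le C(1+kp)$. Hence

$$(1+w)^2N_R\le C\kappa^2G,\qquad(1+w)N_V\le Cm. \tag{A2}$$

Let $\pi(W)=\Pr(A=0\mid W)$. Independence of members and conditional randomization give

$$\mathbb E[S\mid W_1,\dots,W_k]=s-c\prod_i\pi(W_i),\qquad \mathbb E[\pi\mid X]=u,\qquad \mathbb E[(\pi-u)Y\mid X]=-ue\tau. \tag{A3}$$

The last identity follows from $\mathbb E[\pi Y\mid X]=u\mu_0$ and $\mathbb E[Y\mid X]=\mu_0+e\tau$.

Finally, if $\Sigma$ is a sum of independent $[0,1]$-valued variables and $a\ge1$, then

$$\mathbb E(a+\Sigma)^{-1}\le10/(a+\mathbb E\Sigma). \tag{A4}$$

This is immediate when $\mathbb E\Sigma\le a$. Otherwise, split on $\{\Sigma<\mathbb E\Sigma/2\}$, which has probability at most $4/\mathbb E\Sigma$ by Chebyshev's inequality.

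### P2. The complete law gives the calibration lower bound

Fix any design. For $|\tau|\le1/2$, take binary potential outcomes with

$$\Pr(Y(a)=y\mid X)=\tfrac12\{1+y(a-e)\tau\},\qquad y=\pm1.$$

The CATE is $\tau$. The observed $Y$ is a uniform sign independent of $X$, and $\pi=u(1-e\tau Y)$.

Consider two effects $\tau_0,\tau_1$ with

$$\|\tau_j\|_\infty^2\le\min(1/4,1/w). \tag{A5}$$

For $0\le h\le\kappa(1-3\kappa)/2$, pair them with the channels

$$s_0=z_0=(1+\kappa)/2,\qquad s_1=s_0+r^kh,\qquad z_1=z_0+(1-r^k)h.$$

Both channels are admissible, all four coordinates lie in $[1/2,3/4]$, and $c_0=\kappa$, $c_1=\kappa+h$. Put $\pi_j=u(1-e\tau_jY)$, $v_j=\prod_i\pi_j(W_i)$, and $\Delta=\tau_0-\tau_1$. The law of $(W_1,\dots,W_k)$ is common to both models, and

$$\mathbb Ev_j=r^k,\qquad \mathbb E[v_iv_j]=(\rho+\mathbb E[u^2e^2\tau_i\tau_j])^k. \tag{A6}$$

We claim that the complete-data divergence satisfies

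$$\mathrm{KL}\le C\{G\operatorname{Var}(c_1v_1-c_0v_0)+mh^2r^k(1-r^k)+N_V\|\Delta\|^2\}. \tag{A7}$$

The proof uses $\mathrm{KL}(\mathrm{Ber}(a),\mathrm{Ber}(b))\le(a-b)^2/\{b(1-b)\}$.

*Unvalidated pools.* The report probabilities $s_j-c_jv_j$ lie in $[1/4,3/4]$ and have equal means. This gives the first term of (A7).

*Validated pools.* Apply the chain rule. The law of $S$ given $T$ contributes at most

$$C\{(1-r^k)r^{2k}+r^k(1-r^k)^2\}h^2=Ch^2r^k(1-r^k).$$

For the law of $T$ given the member records, note that $\pi_1\le(1-e)(1+e/2)\le1-p/2$. Thus $1-v_1\ge(1-r^k)/C$. Also,

$$\mathbb E\frac{(v_0-v_1)^2}{v_1}=\Big(r+\mathbb E\frac{(\pi_0-\pi_1)^2}{\pi_1}\Big)^k-r^k\le r^k\{\exp(Cw\|\Delta\|^2)-1\}\le Cr^kw\|\Delta\|^2.$$

Here we used $(\pi_0-\pi_1)^2/\pi_1\le2ue^2\Delta^2$ and $w\|\Delta\|^2\le4$. Summing over pools proves (A7).

*The two alternatives.* Suppose first that $wI\le N_R$. Set

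$$\theta^2=\min\{1/4,\sqrt{I/(wN_R)}\},\qquad \delta^2=\frac{\delta_0^2}{I+N_V\theta^2+wN_R\theta^4},$$

where $\delta_0\le1/2$ is a small constant. Take $\tau_0=\theta$, $\tau_1=\theta/(1+\delta)$, and $h=\kappa\delta$. Then $\theta^2\le1/w$, so (A5) holds. The value of $h$ is allowed because $I\ge(1-3\kappa)^{-2}$.

Let $e_2=\mathbb E[u^2e^2]/\rho\le\Lambda^2p^2$. Expanding (A6) gives

$$\operatorname{Var}(c_1v_1-c_0v_0)=\rho^k\sum_{j=0}^k\binom kje_2^{\,j}(c_1\tau_1^j-c_0\tau_0^j)^2-h^2r^{2k}.$$

The difference $c_1\tau_1^j-c_0\tau_0^j$ equals $h$ at $j=0$ and vanishes at $j=1$. For $j\ge2$, its absolute value is at most $(j-1)h\theta^j$. Since $\binom kj\le k^j/j!$ and $ke_2\theta^2\le\Lambda^2$,

$$\operatorname{Var}(c_1v_1-c_0v_0)\le h^2\{\rho^k-r^{2k}+C\rho^kw^2\theta^4\}.$$

Thus (A7) is at most $C\delta^2(I+N_V\theta^2+wN_R\theta^4)=C\delta_0^2$. Choose $\delta_0$ so that this is at most $1/8$.

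By Pinsker's inequality, every test between the two models has average error at least $3/8$. Decoding an estimator to the nearer alternative shows that its maximum risk is at least $3\|\Delta\|^2/32$. Moreover,

$$\|\Delta\|^2\ge\frac{\theta^2\delta^2}4=\frac{\delta_0^2}{4(I/\theta^2+N_V+wN_R\theta^2)}\ge\frac{\mathcal C}{C},$$

because $I/\theta^2\le4I+\sqrt{wN_RI}$ and $wN_R\theta^2\le\sqrt{wN_RI}$.

If instead $wI>N_R$, then $\sqrt{wN_RI}>N_R$ and so $\mathcal C\le1/N$. The next step covers this case.

### P3. A fixed channel gives the regression lower bound

Take $h=0$, and suppose that (A5) holds with $|\tau_0|=|\tau_1|$ pointwise. Put $x=\rho+\mathbb E[u^2e^2\tau_0^2]$ and $y=\rho+\mathbb E[u^2e^2\tau_0\tau_1]$, so that $0<y\le x$. By (A5), $x^{k-1}\le C\rho^{k-1}$. Therefore

$$\mathbb E(v_0-v_1)^2=2(x^k-y^k)\le kx^{k-1}\mathbb E[u^2e^2\Delta^2]\le C\rho^kw\|\Delta\|^2,$$

and (A7) yields

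$$\mathrm{KL}\le CN\|\Delta\|^2. \tag{A8}$$

By (3), any effects bounded by $a_0N^{-\alpha/2}$ satisfy (A5) when $a_0^2\le1/(4\Lambda)$. For small $a_0$, the two constant effects $\pm a_0N^{-1/2}$ therefore give $R^*\ge1/(CN)$. This completes part (b).

For part (c), divide $[0,1]^d$ into $j^d$ equal cubes, where $j=\lceil N^{1/(2\beta+d)}\rceil$. At least half have $P_X$-mass at most $2j^{-d}$. Let $x_l$ be the lower corners of these cubes. Fix a nonzero smooth function $0\le\varphi\le1$ supported inside the open unit cube, and define

$$\tau_\omega(x)=a_0j^{-\beta}\sum_l\omega_l\,\varphi(j(x-x_l)),\qquad\omega_l=\pm1.$$

For small $a_0$, these functions belong to the Hölder class and satisfy (A5). Changing one sign gives

$$a_0^2j^{-2\beta-d}/C\le\|\Delta\|^2\le8a_0^2j^{-2\beta-d}\le8a_0^2/N.$$

The first inequality uses the lower bound on $P_X$. By (A8), neighboring models have divergence at most $1/8$ when $a_0$ is small. Apply the two-point bound on each cube and average over the signs, as in Assouad's argument. The resulting risk is at least $j^{-2\beta}/C\ge N^{-\alpha}/C$.

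Together with part (b), this proves the lower bound in (4). The channel is the same for all $\omega$, so the bound $N^{-\alpha}/C$ also holds when the channel is supplied.

### P4. Sample splitting and pilot estimates

The final estimator is clipped to $[-2,2]$, so its loss never exceeds 16.

If $m<12$, run the procedure with $m=0$. By (A2), this changes $N$, $I$, and $\mathcal R$ by bounded factors, and $w\le CN^\alpha$ still holds. If $G<24$, return zero. When $G<24$ or $N<2$, the rate $\mathcal R$ is bounded below and there is nothing to prove. We therefore assume $G\ge24$ and $N\ge2$, so that $N\asymp N_R+N_V$.

Using indices alone, form twelve disjoint folds of $q=\lfloor G/12\rfloor$ pools. Each fold contains $\ell=\lfloor m/12\rfloor$ designated validated pools. Then $q\asymp G$ and $\ell\asymp m$.

| Folds | Purpose |
|---|---|
| 1, 2 | Pilot estimates of design quantities |
| 3–5 (block 1) | Local polynomial fits |
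| 6–8 (block 2) | Aggregation of these fits |
| 9–11 (block 3) | Magnitude of the effect |
| 12 | Norm of the aggregated fit |

Let $\hat r$ and $\hat\rho$ be the averages of $u$ and $u^2$ over the $qk$ members of fold 1. Substitution defines $\hat N_R$, $\hat N_V$, and $\hat N$. For the analysis, put

$$\epsilon=k|\log(\hat r/r)|+k|\log(\hat\rho/\rho)|,\qquad\Gamma=1+G\epsilon^2/w.$$

Both ratios lie in $[\Lambda^{-2},\Lambda^2]$. Thus (A1) gives $\mathbb E\epsilon^2\le Ck^2p^2/(qk)\le Cw/G$. By Markov's inequality and (A2),

$$\mathbb E\Gamma\le C,\qquad\Pr(\epsilon>1)\le Cw/G\le C/N. \tag{A9}$$

The event $\{\epsilon>1\}$ contributes at most $C/N$ to the risk. **From now on we condition on fold 1 and assume $\epsilon\le1$.** Then $\hat r^k\asymp r^k$ and $\hat\rho^k\asymp\rho^k$. Also $1-\hat r^k\asymp1-r^k$, because $1-\hat r\in[p,\Lambda p]$. Consequently $\hat N_R\asymp N_R$ and $\hat N_V\asymp N_V$.

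From the values $Q_1,\dots,Q_q$ in fold 2, define

$$\hat I=(1-3\kappa)^{-2}+\kappa^2m\hat r^k(1-\hat r^k)+\kappa^2\sum_{j\le q/2}(Q_{2j-1}-Q_{2j})^2.$$

Its mean has order $I$, so (A4) gives

$$\mathbb E[\hat I/I+I/\hat I]\le C. \tag{A10}$$

### P5. A least-squares lemma and channel calibration

The following elementary bound requires only second moments and no condition on a Gram matrix. All minimizers below are chosen by lexicographic order of their coefficients.

**Lemma 1.** *Let $\hat P$ be the empirical measure of $q$ independent variables with average law $P$, and take norms in $L^2(P)$. Let $|\psi_1|,\dots,|\psi_J|\le1$. Let $\mathcal F$ consist of their linear combinations with coefficients in a compact subset of the Euclidean ball of radius $M$. Suppose that a random linear functional $\Phi$ on their span satisfies*

$$\mathbb E\{\Phi(f)-\langle f,f_0\rangle\}^2\le\lambda\|f\|^2.$$

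*Then a minimizer $\hat f$ of $\hat Pf^2-2\Phi(f)$ over $\mathcal F$ satisfies*

$$\mathbb E\|\hat f-f_0\|^2\le2\min_{f\in\mathcal F}\|f-f_0\|^2+16J\lambda+16M^2J^2/q.$$

*The objects $\Phi$ and $\hat P$ may be dependent.*

*Proof.* Let $f_*$ attain the minimum on the right, and put $\Delta=\hat f-f_*$. Optimality of $\hat f$ gives

$$\|\hat f-f_0\|^2-\|f_*-f_0\|^2\le(P-\hat P)\{\Delta(\hat f+f_*)\}+2\{\Phi(\Delta)-\langle\Delta,f_0\rangle\}.$$

Choose an orthonormal basis $(\phi_l)$ of the span modulo null functions. The null functions form a finite-dimensional space and almost surely contribute zero to both terms. By Cauchy–Schwarz, the right side is at most $\|\Delta\|E$, where

$$E=2M\Big[\sum_{l,j}\{(P-\hat P)(\phi_l\psi_j)\}^2\Big]^{1/2}+2\Big[\sum_l\{\Phi(\phi_l)-\langle\phi_l,f_0\rangle\}^2\Big]^{1/2}.$$

Since $\|\Delta\|\le\|\hat f-f_0\|+\|f_*-f_0\|$, it follows that $\|\hat f-f_0\|\le\|f_*-f_0\|+E$. Finally, $\mathbb EE^2\le8M^2J^2/q+8J\lambda$. ∎

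*The report mean.* Put $b(x)=s-cx$. Then $\mathbb E[S\mid Q]=b(Q)$ and $\mathbb E[S\mid T]=b(1-T)$. On one fold, regress $S$ on $(1,Q)$ with coefficients in $[-1,1]^2$. Lemma 1 applies with $\Phi(f)$ equal to the average of $Sf(Q)$ and $\lambda=1/q$. The fit $\hat b$ satisfies

$$|\hat b|\le2,\qquad\mathbb E\{\hat b(Q)-b(Q)\}^2\le C/q \tag{A11}$$

at an independent $Q$.

*The contrast.* Repeat this regression on fold 9, replacing $Q$ by $1-T$ in the designated validated pools. Let $\hat c$ be minus the fitted slope, clipped to $[\kappa,1-2\kappa]$, an interval containing $c$.

Both regressors have mean $r^k$, and $\operatorname{Var}T\ge\operatorname{Var}Q$. Their average law therefore has variance

$$\{\ell\operatorname{Var}T+(q-\ell)\operatorname{Var}Q\}/q\ge H/(Cq).$$

The squared $L^2$ error of a line is at least this variance times its squared slope error. Hence $\mathbb E(\hat c-c)^2\le C/H$ when $H>0$.

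Clipping also gives $|\hat c-c|\le1-3\kappa$ and $\kappa|1/\hat c-1/c|\le3(1-3\kappa)$. We further have $\min\{1,(1-3\kappa)/\kappa\}\le4(1-3\kappa)$ and $|1/\hat c-1/c|\le|\hat c-c|/\kappa^2$. Combining these bounds,

$$\min\{1,\kappa^{-2}\mathbb E(\hat c-c)^2\}\le C/I,\qquad\kappa^2\,\mathbb E(1/\hat c-1/c)^2\le C/I. \tag{A12}$$

### P6. Weighted half-pool moments

Fix a bounded function $f$, and write $t=\langle f,\tau\rangle$, so that $t^2\le4\|f\|^2$. Put $g(W)=fY/(eu^2)$. Split each pool into halves of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$.

Consider a block of three folds. The first supplies $\hat b$. On the second, compute

$$\hat a_j=\frac{\sum u^2g}{\sum u^2},\qquad j=1,2,$$

where the sums run over all members of the $j$th halves. For a pool in the third fold, let $D_j$ be the average of $g$ over its $j$th half, minus $\hat a_j$. Averaging over the third fold, define

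$$U(f)=\hat\rho^{\,1-k}\operatorname{avg}\big[Q\{S-\hat b(Q)\}D_1\big],\qquad V(f)=-\hat\rho^{\,2-k}\operatorname{avg}\big[Q\{S-\hat b(Q)\}D_1D_2\big].$$

The map $U$ is linear in $f$.

**Lemma 2.** *For every bounded $f$,*

$$\mathbb E\{U(f)-ct\}^2\le\frac{C\Gamma\kappa^2\|f\|^2}{N_R},\qquad\mathbb E\{V(f)-ct^2\}^2\le\frac{C\Gamma\kappa^2\|f\|^4}{wN_R}.$$

*Proof. Centering.* Let $a=\mathbb E[u^2g]/\rho$, $\delta_j=\hat a_j-a$, and $\sigma_g^2=\mathbb E[u^2g^2]/\rho$. By (A1), $\sigma_g^2\le C\|f\|^2/(p^2\rho^2)$.

In the ratio $\delta_j=\sum u^2(g-a)/\sum u^2$, the denominator is at least $qk_j\rho/C$. The numerator is centered, with variance at most $Cqk_j\rho^2\sigma_g^2$. Since $k_j\ge k/3$,

$$\mathbb E\delta_j^2\le C\sigma_g^2/(qk).$$

The two errors are independent because they use disjoint members.

*Means.* Let $\mathbb E'$ denote expectation given the first two folds of the block. By (A3), the conditional mean of $Q\{S-b(Q)\}$ given the member records is $c\{\prod_iu_i^2-\prod_iu_i\pi_i\}$. The same identities give

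$$\mathbb E[u\pi]=\rho,\qquad\mathbb E'[u^2(g-\hat a_j)]=-\rho\delta_j,\qquad\mathbb E'[u\pi(g-\hat a_j)]=-\rho\delta_j-t.$$

Factoring over members yields

$$\mathbb E'[Q\{S-b(Q)\}D_1]=c\rho^{k-1}t,$$

$$\mathbb E'[Q\{S-b(Q)\}D_1D_2]=-c\rho^{k-2}\{t^2+t\rho(\delta_1+\delta_2)\}.$$

*Second moments.* Reweight the pool law by $Q^2/\rho^k$. The members remain iid, and $g$ has mean $a$ and variance at most $\sigma_g^2$. Hence

$$\mathbb E'[Q^2D_1^2]\le\rho^k\Big(\frac{\sigma_g^2}{k_1}+\delta_1^2\Big),\qquad\mathbb E'[Q^2D_1^2D_2^2]\le\rho^k\prod_{j=1}^2\Big(\frac{\sigma_g^2}{k_j}+\delta_j^2\Big).$$

The expectations of these bounds are at most $C\rho^k\sigma_g^2/k$ and $C\rho^k\sigma_g^4/k^2$.

Let $D$ be either $D_1$ or $D_1D_2$. As an estimate of $\mathbb E'[Q\{S-b(Q)\}D]$, the average of $Q\{S-\hat b(Q)\}D$ has conditional mean squared error at most

$$\big[\,9/q+\mathbb E'\{\hat b(Q)-b(Q)\}^2\,\big]\,\mathbb E'[Q^2D^2].$$

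The first term bounds the variance, and the second bounds the squared bias by Cauchy–Schwarz. The two factors depend on different folds, and the first has mean at most $C/q$ by (A11).

Let $U^0,V^0$ be the statistics with $\rho$ in place of $\hat\rho$. We have shown that

$$\mathbb E(U^0-ct)^2\le\frac{C\|f\|^2}{q\rho^kw},\qquad\mathbb E(V^0-ct^2)^2\le\frac{C\|f\|^4}{q\rho^kw^2}+\frac{C\|f\|^4}{qw}.$$

The last term is absorbed because $w\rho^k\le C$. These are the claimed bounds for $U^0$ and $V^0$.

*Normalization.* Replacing $\rho$ by $\hat\rho$ multiplies each statistic by a factor whose logarithm is at most $\epsilon\le1$ in absolute value. Up to constants, this adds $\epsilon^2t^2$ and $\epsilon^2t^4$ to the two errors. By (A2),

$$\epsilon^2\le\Gamma w/G\le C\Gamma\kappa^2\min\{1/N_R,\ 1/(wN_R)\}.$$

This proves the lemma. ∎

### P7. A linear functional from validated pools

**Lemma 3.** *If $\ell\ge1$, one block supplies a linear functional $Z$ with*

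$$\mathbb E\{Z(f)-\langle f,\tau\rangle\}^2\le C\|f\|^2\big[1/N_V+\exp\{-N_V/(Cw)\}\big].$$

*In particular, the bound is $C\|f\|^2/N_V$ if $w\le CN_V^{\alpha'}$ for a fixed $\alpha'\in(0,1)$.*

*Proof.* Put $g=fY/e$ and $t=\langle f,\tau\rangle$. Then $\mathbb Eg^2\le\|f\|^2/p^2$. Let $\hat P$ average over all members of the first fold of the block. We use the $\ell$ validated pools of the second fold.

*The case $kp\le1$.* Let $\bar g$ be the pool average of $g$, and put $\zeta=1-(1-T)/Q$. Define $Z(f)$ as the average of $\zeta(\bar g-\hat Pg)$ over the validated pools.

Given the pool covariates, $\zeta$ has mean zero and $\zeta g(W_i)$ has mean $f(X_i)\tau(X_i)$. Thus $Z(f)$ is unbiased given the first fold.

Since $p\le1/2$, we have $-\log u\le e/u\le2\Lambda^2p$, and so $1/Q-1\le Ckp$. It follows that

$$\zeta^2\le\sum_iA_i+C(kp)^2.$$

Also, $\mathbb E(\bar g-\hat Pg)^2\le2\|f\|^2/w$. For each $i$, write $\bar g-\hat Pg=k^{-1}\{g(W_i)-\mathbb Eg\}+R_i$. The remainder $R_i$ is independent of member $i$ and satisfies $\mathbb ER_i^2\le2\|f\|^2/w$. Using $\mathbb EA_i\le\Lambda p$ and $\mathbb E[A_ig(W_i)^2]\le\|f\|^2/p$, we obtain

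$$\mathbb E[A_i(\bar g-\hat Pg)^2]\le Cp\|f\|^2/w.$$

The mean squared error of $Z(f)$ is therefore at most $Ckp\|f\|^2/(\ell w)$. By (A1), this is at most $C\|f\|^2/N_V$.

*The case $kp>1$.* Let $n_0\sim\mathrm{Bin}(\ell,r^k)$ count the validated pools with $T=0$, and let $\hat P_0$ average over their members. Set

$$Z(f)=\mathbf 1\{n_0\ge1\}\,\big\{\hat Pg-(\hat Pu)\,\hat P_0(g/u)\big\}.$$

Given the pool states, these $kn_0$ members are iid from the law $P_0$ of $W$ given $A=0$. Direct calculation gives

$$t=\mathbb Eg-rP_0(g/u),\qquad P_0(g^2/u^2)\le C\|f\|^2/(p^2r^2).$$

When $n_0\ge1$, the error equals

$$(\hat Pg-\mathbb Eg)-(\hat Pu)(\hat P_0-P_0)(g/u)-(\hat Pu-r)P_0(g/u).$$

Since $u\le\Lambda r$ and $n_0\le q$, each term has conditional second moment at most $C\|f\|^2/(wn_0)$. Moreover,

$$\mathbb E\frac{\mathbf 1\{n_0\ge1\}}{n_0}\le\frac2{\ell r^k},\qquad\Pr(n_0=0)\le\exp(-\ell r^k),\qquad\ell r^k\ge\frac{N_V}{Cw}.$$

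These inequalities prove the first claim. The second follows because $x\exp(-x^{1-\alpha'}/C)$ is bounded on $(0,\infty)$. ∎

### P8. Adaptive estimation of the shape

If $\hat N_V\ge\hat N_R$, use $\Phi=Z$ and put $\gamma=1$. In this case $N_V\asymp N$ and $w\le CN_V^\alpha$, so the second claim of Lemma 3 applies.

Otherwise, use $\Phi=U$ and put $\gamma=c$. In this case $N_R\asymp N$. The number $\gamma$ appears only in the analysis.

In both cases, Lemmas 2–3 and (A2) give

$$\mathbb E\{\Phi(f)-\langle f,\gamma\tau\rangle\}^2\le C\Gamma\gamma^2\|f\|^2/N,\qquad1/q\le C\gamma^2/N. \tag{A13}$$

In each application of Lemma 1 below, $\hat P$ uses one covariate from each pool in the first fold of the relevant block.

*Local fits.* For $0\le j\le j_*=\lceil\log_2\hat N\rceil$, partition $[0,1]^d$ into cubes of side $2^{-j}$. On each cube, use block 1 to minimize $\hat Pf^2-2\Phi(f)$ over polynomials of degree less than $\bar\beta$ that are bounded by 4 on the cube, extended by zero outside it. Let $F_j$ be the sum of these fits.

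In the monomial basis of the rescaled cube, both the dimension and the coefficient radius are bounded by constants. Since $|\gamma\tau|\le2$, a best uniform polynomial approximation to $\gamma\tau$ on the cube is bounded by 4. By Taylor's theorem, its error is at most $C\gamma2^{-j\beta}$. Apply Lemma 1 with $f_0$ equal to $\gamma\tau$ restricted to the cube, and sum over cubes. This gives

$$\mathbb E\|F_j-\gamma\tau\|^2\le C\gamma^2\{2^{-2j\beta}+\Gamma2^{jd}/N\}.$$

Because $2^{j_*}\ge N/C$, some $j\le j_*$ has $2^j\asymp N^{1/(2\beta+d)}$. For that $j$, the bound is $C\Gamma\gamma^2N^{-\alpha}$.

*Aggregation.* On block 2, minimize the same criterion over the convex hull of $F_0,\dots,F_{j_*}$, and call the result $F$. Apply Lemma 1 conditionally on block 1, with features $F_j/4$, radius $M=4$, and $J=j_*+1\le C\log N$. By (A13), the added error is at most $C\Gamma\gamma^2(\log N)^2/N$. Since $\alpha<1$,

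$$|F|\le4,\qquad\mathbb E\|F/\gamma-\tau\|^2\le C\Gamma N^{-\alpha}. \tag{A14}$$

If $\hat N_V\ge\hat N_R$, output $F$ clipped to $[-2,2]$. Its conditional risk is at most $C\Gamma\mathcal R$.

If the channel is supplied, output the clipped version of $F/\gamma$ in either case. Together with (A9), this proves the known-channel upper bound.

### P9. Estimation of the magnitude

It remains to treat an unknown channel when $\hat N_R>\hat N_V$. Here $\gamma=c$ and $N\asymp N_R$. Condition also on folds 2–8, and write

$$\nu=\|F\|^2,\qquad t=\langle F,\tau\rangle,\qquad x=\hat I/I.$$

*The estimator.* Compute $U=U(F)$ and $V=V(F)$ on block 3. Using one member of each pool in fold 12, set

$$\hat\nu=\frac{16+\sum F(X)^2}{q},\qquad\vartheta^2=\kappa^2\hat\nu\sqrt{\hat I/(w\hat N_R)},\qquad \vartheta>0.$$

Define three estimates of $t$:

$$\hat t_1=U/\hat c,\qquad\hat t_2=Z(F),\qquad
\hat t_3=\begin{cases}U/\hat c,&|U|\le\vartheta,\\ V/U\text{ clipped to }[-2|U|/\kappa,\,2|U|/\kappa],&|U|>\vartheta.\end{cases}$$

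The functional $Z$ is also computed on block 3. Associate with these estimates the scales

$$K_1=I,\qquad K_2=N_V,\qquad K_3=\sqrt{wN_RI},$$

and let $\hat K_i$ be their pilot versions. Choose $i$ to maximize $\hat K_i$, and put $\hat t=\hat t_i$. When $m=0$, the second rule is never chosen.

Finally, let $\hat a$ minimize $a^2\hat PF^2-2a\hat t$ over $a\in[0,1/\kappa]$. The estimator $\hat\tau$ is $\hat aF$ clipped to $[-2,2]$.

*Reduction to a scalar error.* By (A2), $1/(\kappa^2q)\le C/N$. If $\nu<1/q$, then $\|\hat aF-F/c\|^2\le C/N$, so the loss is at most $2\|F/c-\tau\|^2+C/N$.

Suppose therefore that $\nu\ge1/q$. The value $a=1/c$ is feasible. Lemma 1 with $J=1$ and $M=4/\kappa$ gives

$$\mathbb E\|\hat aF-\tau\|^2\le2\|F/c-\tau\|^2+16\,\mathbb E(\hat t-t)^2/\nu+C/N. \tag{A15}$$

Put $\xi=U-ct$ and $\xi'=V-ct^2$. We bound the scalar error under each rule.

*Rule 1.* We have $\hat t_1-t=\{\xi+t(c-\hat c)\}/\hat c$ and $t^2\le4\nu$. By Lemma 2,

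$$\mathbb E(\hat t_1-t)^2/\nu\le C\Gamma/N+C\kappa^{-2}\mathbb E(\hat c-c)^2.$$

The clipped loss is at most 16. By (A12), the last term therefore contributes at most $C/K_1$ to the risk.

*Rule 2.* If this rule is selected, then $\hat N_V^2\ge w\hat N_R\hat I\ge w\hat N_R$. Condition (3) gives $N_R\ge w^{1/\alpha}/C$. Hence $w\le CN_V^{2\alpha/(1+\alpha)}$. The exponent is less than one, so Lemma 3 yields

$$\mathbb E(\hat t_2-t)^2/\nu\le C/K_2.$$

*Rule 3.* We claim that

$$|\hat t_3-t|\le4|\xi|/\kappa+|\xi'|/\vartheta+\vartheta\,|1/\hat c-1/c|. \tag{A16}$$

There are three cases.

- If $|U|\le\vartheta$, use $U/\hat c-t=U(1/\hat c-1/c)+\xi/c$.
- If $\vartheta<|U|<|\xi|$, both $|\hat t_3|$ and $|t|=|U-\xi|/c$ are at most $2|\xi|/\kappa$.
- If $|U|>\vartheta$ and $|\xi|\le|U|$, then $|t|\le2|U|/\kappa$. Clipping cannot increase the error, and $|V/U-t|=|\xi'-t\xi|/|U|\le|\xi'|/\vartheta+2|\xi|/\kappa$.

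This proves (A16).

The threshold $\vartheta$ is independent of block 3. Since $\nu\ge1/q$, we have $\mathbb E\hat\nu\le17\nu$. Applying (A4) to the variables $F(X)^2/16$ gives $\mathbb E\hat\nu^{-1}\le10/\nu$. Square (A16) and use Lemma 2 and (A12) to obtain

$$\frac{\mathbb E(\hat t_3-t)^2}{\nu}\le\frac{C\Gamma}{N}+\frac{C\Gamma\kappa^2\nu}{wN_R}\,\mathbb E\vartheta^{-2}+\frac{C\,\mathbb E\vartheta^2}{\kappa^2\nu I}\le\frac{C\Gamma}N+\frac{C\Gamma(x^{-1/2}+x^{1/2})}{K_3}.$$

*Selection.* The pilot scales satisfy $\hat K_1=xK_1$, $\hat K_2\asymp K_2$, and $\hat K_3\asymp x^{1/2}K_3$. Beyond $C\Gamma/N$, the selected rule therefore contributes at most $C\Gamma(1+x)/\hat K_i$. By the choice of $i$,

$$\hat K_i\ge\min(1,x)(K_1+K_2+K_3)/C.$$

Combining this with (A15) and the case $\nu<1/q$ gives

$$\mathbb E\big[\|\hat\tau-\tau\|^2\mid\text{folds 1–8}\big]\le2\|F/c-\tau\|^2+C\Gamma/N+C\Gamma(x+x^{-1})\,\mathcal C.$$

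Average over folds 3–8 using (A14), over fold 2 using (A10), and over fold 1 using (A9). The total risk is at most $C(N^{-\alpha}+\mathcal C)$. No step used knowledge of $P_X$, $\beta$, or $L$. This proves part (a) and, with P2–P3, Proposition 1. ∎

### P10. The outcome-free experiment

The law of $(X_1,\dots,X_k,T)$ does not depend on the effect. An outcome-free record therefore contributes only the channel term to (A7). Thus (A7) holds with $N_V=0$, and the arguments of P2–P3 give the lower bounds with that substitution.

For the upper bound, set $\hat N_V=0$. The functional $Z$ is then never used, and true states enter only through $\hat c$. Compute $\hat c$ as in P5, from $\ell$ outcome-free records and $q-\ell$ pools of fold 9. The bound (A12) is unchanged, and the rest of P4–P9 applies with $N_V=0$. This proves Proposition 2. ∎
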